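\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\var}{Var}

\title{The Exact Penalty\\ for Small Groups of Incoherent Measurements\\ in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many compressive sensing systems can acquire measurements only in predefined groups. The general guarantees for such systems are sufficient conditions, which bound the cost of grouping without determining it. We determine this cost, within a factor $1+o(1)$, for $\ell_1$ minimization with small groups. The rows of an $N\times N$ orthogonal or unitary matrix with coherence $\mu$ are partitioned arbitrarily into groups of size $g$, and the signal has a fixed support of size $K$ and random signs. We assume that $gN\mu^2\le(\log N)^{1/10}$, that $K$ exceeds every power of $\log N$, and that $K\le N^{1-\theta}$ for a fixed $\theta>0$. We define a penalty factor $\gamma_*$ by a convex program and compare with the number $M_0$ of measurements needed by a Gaussian matrix. Below $\gamma_*M_0$ measurements, recovery fails with high probability for every support. Above $\gamma_*M_0$, it succeeds with high probability provided that the sampled columns on the support are well conditioned. We verify this proviso for every support when $K\le N^{1/(1+gN\mu^2)}$, and for random supports in the whole range of $K$ when $gN\mu^2$ is bounded. We evaluate $\gamma_*$ for Fourier samples taken in combs and in bursts. Examples show that earlier metrics can rank two designs in the wrong order, and can overestimate the required number of measurements by a factor of order $g$.
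\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a $K$-sparse signal of length $N$ from on the order of $K\log N$ incoherent measurements chosen independently at random~\cite{CR}. Acquisition hardware seldom permits an independent choice. A receiver may have to sample in bursts or at equally spaced instants, and a scanner follows a trajectory. The designer of such a system needs to know how many measurements this constraint costs, and which of the available group structures costs the least.

Polak, Duarte, and Goeckel~\cite{PDG} posed this question for a signal with a fixed support and random signs. They bounded the cost by a penalty factor $\gamma$, which lies between $\sqrt g$ and $g$ for groups of size $g$. Their simulations showed that $\gamma$ is often a useful indicator and is sometimes misleading. Subsequent work on block sampling~\cite{BBW1,BBW2,ABB} gave better sufficient conditions. However, a comparison of two sufficient conditions cannot establish that one design is better than another. For that purpose one needs the location of the transition between failure and success.

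In this work, we locate the transition for $\ell_1$ minimization when the group size and the normalized coherence are bounded or grow slowly, and the sparsity is superpolylogarithmic but at most $N^{1-\theta}$. Within this range the matrix and the partition are arbitrary. The penalty is the value $\gamma_*$ of a convex program over dual certificates of the \emph{fully sampled} system. We prove that this penalty is necessary for every support. We also prove that it is sufficient whenever least squares on the true support is stable, a condition that we verify in several general cases and that cannot be omitted.

The program describes an effect that the earlier metrics miss. The mean of a dual certificate need not vanish outside the support. It may take any values of modulus at most one there, and these values can be used to steer the sampling noise away from the columns that are most exposed to it. This freedom can reduce the number of measurements by a factor of order $g$. Our converse shows that no other choice of certificate gives a further saving at leading order, even a choice made after seeing the sample.

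Section~\ref{sec:back} describes the model and earlier work. Section~\ref{sec:main} defines the penalty and proves the main theorem from four lemmas, which are established in the appendices. Section~\ref{sec:ex} evaluates the penalty in examples, and Section~\ref{sec:conc} discusses the remaining questions.

\section{Background}\label{sec:back}

\subsection{Incoherent Measurements}

Let $\F$ be $\mathbb R$ or $\mathbb C$, and set $\beta=1$ or $\beta=2$, respectively. Let $A\in\F^{N\times N}$ satisfy $A^HA=I$, and let $\mu=\max_{l,j}|A(l,j)|$ be its coherence. The signal $c_0\in\F^N$ has support $T$ of size $K$. Its signs $z_t=c_0(t)/|c_0(t)|$, $t\in T$, are independent and uniform on the unit scalars of $\F$. We extend $z$ by zero outside $T$. Given the rows indexed by a set $\Omega$, we solve
\begin{equation}\label{eq:bp}
\min_{c\in\F^N}\|c\|_1\quad\text{s.t.}\quad A_\Omega c=A_\Omega c_0 .
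\end{equation}
Recovery \emph{succeeds} if every $c_0$ with support $T$ and signs $z$ is the unique solution of (\ref{eq:bp}). It \emph{fails} if no such $c_0$ is a solution. Our reference scale is
\[
M_0=\frac2\beta\,K\log\frac NK ,
\]
the asymptotic threshold for Gaussian matrices as $K/N\to0$~\cite{DT,MAYB}.

\subsection{Grouped Incoherent Measurements}

Partition the rows into groups $G=\{G_1,\dots,G_{N/g}\}$ of size $g$. Group $i$ is included in $\Omega$ when $\delta_i=1$. The $\delta_i$ are independent Bernoulli variables with mean $p=M/N$, independent of $z$, so that $M$ is the expected number of measurements. Write
\[
P_i=A_{G_i}^HA_{G_i},\qquad P_\Omega=\sum_i\delta_iP_i,\qquad L=gN\mu^2 .
\]
The $P_i$ are mutually orthogonal projections that sum to $I$. We have $L\ge g$, with equality for Fourier and Hadamard matrices. Since $\|P_ie_j\|^2\le L/N$, every $x\in\F^N$ satisfies
\begin{equation}\label{eq:basic}
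\|P_ix\|_\infty\le\sqrt{L/N}\,\|P_ix\|,\qquad \|P_ix\|\le\sqrt{L/N}\,\|x\|_1 .
\end{equation}
Norms without a subscript are Euclidean or spectral.

\subsection{Existing Guarantees}

Let $A_{G_iT}$ be the submatrix with rows $G_i$ and columns $T$. The metric $\gamma$ of~\cite{PDG} is the largest $2\to1$ norm of these submatrices after row normalization. The sufficient condition given there is $M\ge\mathrm{Const}\cdot\gamma\,\mu^3N^{3/2}K\log(N/\delta)$, for failure probability $\delta$. A related quantity is
\begin{equation}\label{eq:Lambda}
\Lambda=N\max_i\|A_{G_iT}\|^2\le\min\{N\mu^2\gamma,\,L\}\cdot K .
\end{equation}
An oracle that knows $T$ can recover the signal stably from on the order of $\Lambda\log K$ measurements. Adcock, Boyer, and Brugiapaglia~\cite{ABB} showed, under an additional coherence assumption, that on the order of $\Lambda\log N$ measurements suffice for (\ref{eq:bp}). They also pointed out the absence of optimality guarantees for structured sampling. The conditions of~\cite{BBW1,BBW2} do not need random signs, and they ask for at least as many measurements.

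Sharp results for structured matrices have mostly concerned cases in which the behavior of an unstructured ensemble persists. Dudeja, Sen, and Lu~\cite{DSL} proved such universality for strongly convex regularized least squares with i.i.d.\ signal entries. A criterion for (\ref{eq:bp}) to have the Gaussian transition when $M$ is proportional to $N$ appears in~\cite{PC}. The closest work on grouping is that of Monajemi and Donoho~\cite{MD}. They reduce Fourier sampling along axis-parallel lines to a block-diagonal problem and study its finite-$N$ transition. A general partition admits no such reduction.

\section{Performance Analysis for Small Groups}\label{sec:main}

We consider sequences of problems $(A,T,G)$ with $N\to\infty$ and write $\ell=\log N$. Throughout the paper we assume that, for a fixed $\theta\in(0,1)$,
\begin{equation}\label{eq:regime}
L\le\ell^{1/10},\qquad \frac{\log K}{\log\ell}\to\infty,\qquad K\le N^{1-\theta}.
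\end{equation}
An event holds with high probability (w.h.p.) if its probability tends to one. The constants $c,C>0$, and those implicit in $\lesssim$, depend only on parameters declared to be fixed. We write $\negl$ for a deterministic quantity, or an error bounded by one, that is eventually smaller in modulus than every negative power of $\ell$. For example, $\ell^CK^{-1/4}$ and $\ell^Ce^{-c\ell/L}$ are $\negl$.

\subsection{Performance Metric}

Define
\[
\cC(z)=\{u\in\F^N:\ u_T=z,\ \|u\|_\infty\le1\}.
\]
By convex duality, $c_0$ solves (\ref{eq:bp}) if and only if $\cC(z)$ meets the range of $P_\Omega$. Any $u\in\cC(z)$ provides a candidate $P_\Omega u/p$ in this range. The candidate has mean $u$, and its $j$th entry has variance $(1-p)V_j(u)/M$, where
\[
V_j(u)=N\sum_i|(P_iu)_j|^2 .
\]
By (\ref{eq:basic}) and orthogonality, for every $u\in\F^N$,
\begin{equation}\label{eq:V}
V_j(u)\le L\|u\|^2,\qquad \frac1N\sum_jV_j(u)=\|u\|^2 .
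\end{equation}
A \emph{rule} is a measurable map $z\mapsto u(z)\in\cC(z)$. Its \emph{profile} is the vector $v$ with entries $v_j=\E_zV_j(u(z))$, and $\bar v$ denotes the average of these entries. The certificate used in~\cite{CR,PDG} corresponds to the \emph{standard rule} $u(z)=z$.

A real or circular complex Gaussian variable with small variance $s$ exceeds one in modulus with probability roughly $e^{-\beta/(2s)}$. We use a convex increasing version of this function,
\[
\psi(s)=s\,e^{-\beta/(2s)},\qquad\psi(0)=0 .
\]
For a nonzero $v\in[0,\infty)^N$, let $m(v)$ be the unique positive number with
\[
\sum_j\psi\big(v_j/m(v)\big)=K .
\]
Informally, $m(v)$ is the sample size at which the candidate violates about $K$ constraints. We define
\begin{equation}\label{eq:gammastar}
M_*=\inf_{\text{rules}}m(v),\qquad \gamma_*(A,T,G)=M_*/M_0 .
\end{equation}

The function $m$ is a Luxemburg norm, so it is monotone, positively homogeneous, and convex. Hence (\ref{eq:gammastar}) is a convex program. It does not involve the sample $\Omega$. Unlike $\gamma$ and $\Lambda$, its value depends on the columns outside $T$.

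Jensen's inequality gives $m(v)\ge m(\bar v\one)$. If $v$ equals $t$ on at least $N/\ell$ coordinates and vanishes elsewhere, then taking logarithms in the definition gives $m(v)=(1+o(1))tM_0/K$. Therefore
\begin{equation}\label{eq:gauge}
(1-o(1))\frac{\bar v}{K}\le\frac{m(v)}{M_0}\le(1+o(1))\frac{\max_jv_j}{K}.
\end{equation}
The upper bound is asymptotically attained if at least $N/\ell$ entries of $v$ are $(1-o(1))\max_jv_j$. Every rule has $\bar v\ge K$, and the standard rule has
\[
v_j=N\sum_i\|A_{G_iT}^HA_{G_i}e_j\|^2\le\Lambda .
\]
It follows that
\begin{equation}\label{eq:range}
1-o(1)\le\gamma_*\le(1+o(1))\frac\Lambda K,\qquad K\ell\lesssim M_*\lesssim LK\ell .
\end{equation}

\subsection{Recovery Guarantees}

\begin{thm}\label{thm:main}
Assume (\ref{eq:regime}), and fix $\eta\in(0,1)$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $M\le(1-\eta)\gamma_*M_0$, then recovery fails w.h.p.
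\item[(b)] If $(1+\eta)\gamma_*M_0\le M\le K\ell^2$, then w.h.p.\ either recovery succeeds or
\[
\lambda_{\min}\Big(\frac NMA_{\Omega T}^HA_{\Omega T}\Big)<\sigma .
\]
\end{enumerate}
\end{thm}

Thus, above $\gamma_*M_0$, the only remaining obstacle is one that also affects an oracle that knows the support. The following corollary, proven in Appendix~\ref{app:cor}, gives cases in which this obstacle is absent.

\begin{cor}\label{cor:main}
Assume (\ref{eq:regime}) and $M\ge(1+\eta)\gamma_*M_0$ for a fixed $\eta>0$. Recovery succeeds w.h.p.\ in each of the following cases:
\begin{enumerate}
\item[(i)] $T$ is arbitrary and $M\ge(1+\eta)\Lambda\log K$;
\item[(ii)] $T$ is arbitrary and $K\le N^{1/(1+L)}$;
\item[(iii)] $L$ is bounded and $T$ is a uniformly random $K$-subset of a prescribed set of at least $cN$ indices, with $c>0$ fixed.
\end{enumerate}
In cases (ii) and (iii), $\gamma_*M_0$ is therefore the sharp threshold for recovery.
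\end{cor}

Some condition of this kind is needed. Let $A$ be the Fourier matrix, $g=1$, and $T$ a subgroup of $\mathbb Z_N$. Then $\gamma_*\to1$ by (\ref{eq:range}). The rows restricted to $T$ repeat with period $K$, so $A_{\Omega T}$ has a nontrivial kernel w.h.p.\ when $M\le(1-\eta)K\log K$. Recovery then fails, since $z$ is almost surely not orthogonal to that kernel. As $K\log K>M_0$ for $K>\sqrt N$, the exponent in (ii) cannot be increased when $L=1$.

Adding rows preserves both optimality and uniqueness in (\ref{eq:bp}). Consequently Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:main} also hold when exactly $M/g$ groups are drawn uniformly, as in~\cite{PDG}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We first select a nearly optimal rule for which no single group has much influence. The next lemma is proven in Appendix~\ref{app:rule}.

\begin{lemma}\label{lem:rule}
There are a rule $u=u(z)$ with profile $v$ and a number $M'\in[M_*,(1+1/\ell)M_*]$ with the following properties. Set
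\[
s_j=\frac{v_j+\bar v/\ell}{M'},\qquad w_j=\frac{\psi'(s_j)}{\sum_k\psi'(s_k)},\qquad Q=N\sum_iP_i\,\mathrm{diag}(w)\,P_i .
\]
Then $\sum_j\psi(s_j)=K$, $\max_js_j\lesssim L/\ell$, $\bar v\lesssim M'/\ell$, and $0\preceq Q\preceq LI$. For every $z$,
\begin{equation}\label{eq:VI}
\re\ip{(Q+I/\ell)u}{\pi-u}\ge0\qquad\text{for all }\pi\in\cC(z).
\end{equation}
Moreover, w.h.p.\ over $z$, for all $i,j$ and all unit scalars $\omega\in\F$,
\begin{gather}
\|P_iu\|^2\le\frac{\ell^CK^{3/2}}N,\qquad
\Big|N\sum_i\big(\re[\omega(P_iu)_j]\big)^2-\frac{v_j}\beta\Big|\le\ell^CK^{3/4},\label{eq:reg}\\
\|u\|^2\lesssim M'/\ell,\qquad \ip{u}{Qu}\gtrsim M'/\ell .\label{eq:reg2}
\end{gather}
\end{lemma}

From now on, fix $z$ satisfying (\ref{eq:reg}) and (\ref{eq:reg2}). All estimates are uniform over such $z$. For a sample with $M'\lesssim M\le K\ell^2$, write
\begin{equation}\label{eq:S}
x_i=P_iu/p,\qquad S=\sum_i(\delta_i-p)x_i=P_\Omega u/p-u .
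\end{equation}
The vectors $x_i$ are orthogonal. By (\ref{eq:basic}) and Lemma~\ref{lem:rule},
\begin{gather}
\|x_i\|_\infty\le\ell^CK^{-1/4},\qquad p\|x_i\|^2\le\ell^CK^{1/2},\qquad p\sum_i\|x_i\|_\infty^2\le\frac{L\|u\|^2}M=o(1),\label{eq:x}\\
\var\re[\omega S_j]=\frac{v_j}{\beta M}+\negl .\label{eq:var}
\end{gather}

\emph{Part (a).} By monotonicity we may take $M=(1-\eta)M'$. Many entries of $S$ then exceed one in modulus. The next lemma, proven in Appendix~\ref{app:h}, builds from these entries a vector whose measurements nearly coincide with those of $Qu/M$.

\begin{lemma}\label{lem:h}
Let $M=(1-\eta)M'$. There are a constant $a_1>1$ and a random vector $h$ such that
\begin{equation}\label{eq:cost}
a_1\|h\|_1\le\re\ip hS+2/N
\end{equation}
and such that, with $\xi=P_\Omega(h-Qu/M)$, both $K\,\E\|h\|^2$ and $N\,\E\|\xi\|^2$ are $\negl$.
\end{lemma}

Let $\rho=\ip u{Qu}/M$, so that $\rho\gtrsim1/\ell$. By Markov's inequality, w.h.p.\ $\|h\|\|u\|$ and $\sqrt N\|\xi\|$ are $\negl$. Since $Q$ commutes with every $P_i$, Chebyshev's inequality and (\ref{eq:x}) show that w.h.p.
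\[
\|P_\Omega u\|^2\le2p\|u\|^2,\qquad \frac{\ip{Qu}{P_\Omega u}}{pM}=\sum_i\frac{\delta_i\ip{P_iu}{QP_iu}}{pM}=\rho+\negl .
\]
In particular $\|P_\Omega u\|/p\lesssim\sqrt N$. Substituting (\ref{eq:S}) into (\ref{eq:cost}) gives
\begin{equation}\label{eq:upper}
a_1\|h\|_1\le\frac{\ip{Qu}{P_\Omega u}}{pM}+\frac{\re\ip\xi{P_\Omega u}}p-\re\ip hu+\frac2N=\rho+\negl .
\end{equation}

Suppose that some $c_0$ with support $T$ and signs $z$ solves (\ref{eq:bp}). Then there is $\pi\in\cC(z)$ with $P_\Omega\pi=\pi$. It satisfies $\|\pi\|\le\sqrt N$ and
\[
|\ip u\pi|\le\sqrt N\|P_\Omega u\|\le\sqrt{2M}\,\|u\|\lesssim M/\sqrt\ell .
\]
Although $\pi$ depends on the sample, it belongs to $\cC(z)$, so (\ref{eq:VI}) applies to it. Hence
\[
\|h\|_1\ge\re\ip h\pi=\frac{\re\ip{Qu}\pi}M+\re\ip\xi\pi\ge\rho-\frac{|\ip u\pi|}{\ell M}-\negl=(1-o(1))\rho .
\]
This contradicts (\ref{eq:upper}), because $a_1>1$.

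\emph{Part (b).} Let $n=\lceil\ell^{1/5}\rceil$ and $k=Ke^{-n}$. We use two further lemmas, proven in Appendices~\ref{app:cert} and~\ref{app:rip}. Both assume the range of $M$ in part (b).

\begin{lemma}\label{lem:cert}
W.h.p.\ there are vectors $\pi$ and $r$ such that $P_\Omega\pi=\pi$, $(\pi+r)_T=z$, $|(\pi+r)_j|\le1-1/\ell$ for $j\notin T$, and $\ell\|r\|\le\sqrt k$.
\end{lemma}

\begin{lemma}\label{lem:rip}
W.h.p., uniformly over all $x$ with $\|x\|\le1$ and $\|x\|_1\le\sqrt k$,
\[
\|P_\Omega x\|^2/p=\|x\|^2+o(1),\qquad \big\|(P_\Omega x/p-x)_T\big\|=o(1).
\]
\end{lemma}

Assume that both conclusions hold and that $\Gamma=A_{\Omega T}^HA_{\Omega T}/p\succeq\sigma I$. If recovery does not succeed, there is a unit vector $h=h_T+h'$, with $h'$ supported outside $T$, such that
\[
P_\Omega h=0,\qquad \re\ip z{h_T}+\|h'\|_1\le0 .
\]
Since $\ip\pi h=0$,
\[
-\|r\|\le\re\ip{\pi+r}h\le\re\ip z{h_T}+(1-1/\ell)\|h'\|_1\le-\|h'\|_1/\ell .
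\]
Thus $\|h'\|_1\le\sqrt k$, and Lemma~\ref{lem:rip} applies to $h'$. Its second estimate gives $\|\Gamma h_T\|=\|(P_\Omega h'/p)_T\|=o(1)$, so $\|h_T\|=o(1)$. Its first estimate gives
\[
\|h'\|^2=\|P_\Omega h_T\|^2/p+o(1)=\ip{h_T}{\Gamma h_T}+o(1)=o(1).
\]
This contradicts $\|h\|=1$ and completes the proof.
\end{IEEEproof}

\subsection{Calculation of the Performance Metric}

We first observe that a penalty can arise only when the support is not spread uniformly.

\begin{prop}\label{prop:uniform}
Assume (\ref{eq:regime}). If $T$ is a uniformly random $K$-subset of all $N$ indices, then $\gamma_*\to1$ in probability, for every $A$ and $G$.
\end{prop}

\begin{IEEEproof}
The standard rule has $v_j=\sum_{t\in T}V_j(e_t)$. By (\ref{eq:V}), the numbers $V_j(e_t)=V_t(e_j)$ lie in $[0,L]$ and have average one over $t$. Hoeffding's inequality for sampling without replacement gives $\max_jv_j\le K+L\sqrt{K\ell}$ w.h.p. Now apply (\ref{eq:gauge}).
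\end{IEEEproof}

Next let $A(l,j)=N^{-1/2}e^{2\pi\iu lj/N}$, with indices starting at zero and $g$ dividing $N$. The two one-dimensional structures studied in~\cite{PDG} are \emph{combs}, $G_i=\{i+lN/g:0\le l<g\}$, and \emph{bursts}, $G_i=\{ig+l:0\le l<g\}$.

\begin{prop}\label{prop:fourier}
Assume (\ref{eq:regime}). For combs,
\begin{equation}\label{eq:comb}
\gamma_*=(1+o(1))\,\frac gK\max_r|\{t\in T:t\equiv r \bmod g\}| .
\end{equation}
For bursts, if the elements of $T$ are distinct modulo $N/g$, then
\begin{equation}\label{eq:burst}
\gamma_*=(1+o(1))\,\frac gK\min_{(q_t)}\max_{x\in[0,1]}\sum_{t\in T}|q_t(x)|^2 .
\end{equation}
Here each $q_t$ is a polynomial of degree less than $g$ in $e^{-2\pi\iu x}$, with $q_t(t/N)=1$ and $|q_t(t/N+l/g)|\le1$ for all integers $l$.
\end{prop}

\begin{IEEEproof}
For combs, $(P_iu)_j=(g/N)\sum_{j'\equiv j\bmod g}u_{j'}e^{2\pi\iu(j'-j)i/N}$. Parseval's identity in $i$ gives $V_j(u)=g\sum_{j'\equiv j\bmod g}|u_{j'}|^2$. The standard rule minimizes all these quantities at once, and its profile is maximal on at least $N/g$ coordinates. This proves (\ref{eq:comb}), which reflects a block-diagonal structure of the kind used in~\cite{MD}.

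For bursts, let $q_r$ be the polynomial of degree less than $g$ that satisfies $q_r(j/N)=u_j$ for all $j\equiv r\bmod N/g$. Then
\[
(P_iu)_j=\frac gN\sum_{r\bmod N/g}e^{2\pi\iu(r-j)ig/N}q_r(j/N),\qquad V_j(u)=g\sum_r|q_r(j/N)|^2 .
\]
An admissible family $(q_t)$ defines a rule, by using $z_tq_t$ on the class of $t$ and zero on the other classes. This proves the upper bound in (\ref{eq:burst}).

Conversely, the profile of any rule is $v_j=F(j/N)$, where $F=g\sum_r\E|q_r|^2$. The polynomials $\E[\bar z_tq_{t\bmod N/g}]$ form an admissible family, and by Jensen's inequality $F$ dominates $g$ times the sum of their squared moduli. Since $F$ is a trigonometric polynomial of degree less than $g$, we have $|F'|\le2\pi g\max F$. Thus at least $N/\ell$ entries of $v$ are $(1-o(1))\max F$. The equality case of (\ref{eq:gauge}) gives the lower bound.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

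In each example, $g$ is fixed and $K\le N^{1/(1+L)}$ satisfies (\ref{eq:regime}). By Corollary~\ref{cor:main}, the values of $\gamma_*$ then give the actual recovery thresholds.

\subsection{A Spectrum with Two Narrow Channels}

Take the Fourier matrix and bursts with $g=2$. Fix $\Delta\in(0,1/2)$. Suppose that half of the frequencies $t/N$, $t\in T$, equal $\Delta/2+o(1)$ and the other half equal $-\Delta/2+o(1)$, modulo one. We claim that
\begin{equation}\label{eq:two}
\gamma_*\to\frac2{1+\sin\pi\Delta}.
\end{equation}

Put $\kappa=\cos(\pi\Delta/2)+\sin(\pi\Delta/2)$, so that $\kappa^2=1+\sin\pi\Delta$. Every polynomial of degree at most one satisfies
\[
q(x)=e^{-\pi\iu x}\big(q(0)\cos\pi x+\iu\,q(1/2)\sin\pi x\big).
\]
Evaluate this identity for $q_t$ at $t/N$ and apply the triangle inequality in $\ell_2(T)$. We obtain
\[
\sqrt K\le(\kappa+o(1))\max_x\Big(\sum_t|q_t(x)|^2\Big)^{1/2},
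\]
which is the lower bound in (\ref{eq:two}). For the upper bound, take $q_t$ proportional to $e^{-\pi\iu x}(\cos\pi x\pm\sin\pi x)$, with the sign of its channel. This family is admissible, and $\sum_t|q_t(x)|^2=(1+o(1))K/\kappa^2$ for all $x$.

Now let $\Delta=1/4$, and let three quarters of the elements of $T$ be even. If the two normalized rows of $A_{G_iT}$ have an inner product of modulus $b$, then $\gamma=\sqrt{2+2b}$ and $\Lambda=(1+b)K$. Here $b=1/2$ for combs and $b\to\cos(\pi/4)$ for bursts. The limiting values are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\gamma$ & $\Lambda/K$ & $\gamma_*$\\\hline
Combs & 1.73 & 1.50 & 1.50\\
Bursts & 1.85 & 1.71 & 1.17
\end{tabular}
\end{center}
Both earlier metrics prefer combs. In fact, bursts asymptotically need about $22\%$ fewer measurements.

\subsection{A Gap of the Order of the Group Size}

Let $g\ge3$, $N'=N/g$, and let $K$ be a multiple of $g-1$. Given unitary matrices $U_r$ of size $g$, define the unitary matrix
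\[
A\big((i,l),(r,l')\big)=(N')^{-1/2}e^{2\pi\iu ir/N'}U_r(l,l'),\qquad i,r\in\{0,\dots,N'-1\},
\]
and group its rows by $i$. If $a_j$ is the column of $U_r$ that corresponds to $j=(r,l')$, Parseval's identity gives
\[
V_j(u)=g\sum_{r'}|\ip{a_j}{U_{r'}u_{r'}}|^2 ,
\]
where $u_{r'}\in\mathbb C^g$ is block $r'$ of $u$.

Let $f_0,\dots,f_{g-1}$ be the Fourier basis of $\mathbb C^g$. For $r\ge K$, use these vectors as the columns of $U_r$. For $r<K$, replace $f_0$ and $f_{d(r)}$ by $(f_0\pm f_{d(r)})/\sqrt2$, where $d(r)$ takes each value in $\{1,\dots,g-1\}$ equally often. Let $T$ consist of the columns with the plus sign. Then $N\mu^2\le2$.

The standard rule has $v_j=gK/2$ whenever $a_j=f_0$. Hence $\Lambda\ge gK/2$, and $\gamma\ge g/4$ by (\ref{eq:Lambda}). Consider instead the rule that also places $-z_t$ on the column with the minus sign. It has $U_ru_r=\sqrt2\,z_tf_{d(r)}$ for $r<K$, so $v_j\le2gK/(g-1)$ for every $j$. Therefore $\gamma_*\le3+o(1)$. Recovery succeeds w.h.p.\ from $4K\log(N/K)$ measurements for every fixed $g$, whereas the conditions of~\cite{PDG,BBW1,BBW2,ABB} ask for at least a constant times $gK\log N$.

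\section{Conclusions and Future Work}\label{sec:conc}

Under (\ref{eq:regime}), the cost of grouping for $\ell_1$ minimization with random signs is the value of the convex program (\ref{eq:gammastar}), provided that the sampled columns on the support are well conditioned. The result permits an exact asymptotic comparison of group structures. Such a comparison must take the columns outside the support into account.

The analysis is asymptotic and treats noiseless, exactly sparse signals. It does not cover long trajectories, coherent pairs such as Fourier measurements of wavelet coefficients, or sparsity proportional to $N$. We have not optimized the exponent $1/10$. When $g$ is comparable to $\log N$, a set of $O(K)$ columns that are parallel within every group can by itself require on the order of $gK$ measurements, which is comparable to $M_0$. We therefore expect a formula for larger groups to contain additional terms.

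\appendices

\section{Proof of Lemma~\ref{lem:rule}}\label{app:rule}

The concentration inequalities used without a specific citation in the appendices can be found in~\cite{BLM}.

\emph{Choice of the rule.} The rules form a closed, bounded, convex subset of $L^2(z;\F^N)$. The functional $m(v+\bar v\one/\ell)$ is convex and continuous on this set, so it attains a minimum $M'$. Since
\[
m(v)\le m(v+\bar v\one/\ell)\le m(v)+m(\bar v\one)/\ell\le(1+1/\ell)m(v),
\]
$M'$ lies in the stated interval. For a minimizing rule, $\sum_j\psi(s_j)=K$ by definition. By (\ref{eq:gauge}) we have $\bar v\lesssim M'/\ell$, and (\ref{eq:V}) then gives $s_j\lesssim L/\ell$. Also $\ip x{Qx}=\sum_jw_jV_j(x)$, so $0\preceq Q\preceq LI$.

The same rule minimizes $\sum_j\psi((v_j+\bar v/\ell)/M')$, since a value below $K$ would contradict the minimality of $M'$. Put $\tilde Q=Q+I/\ell$. Differentiation along the segment toward another rule $u'$ gives $\E\re\ip{\tilde Qu}{u'-u}\ge0$. Hence $u$ minimizes $\E\ip u{\tilde Qu}$ over all rules. After a change on a null set, $u(z)$ is the unique minimizer of $\ip x{\tilde Qx}$ over $\cC(z)$ for every $z$. This gives (\ref{eq:VI}). It also gives $u(\omega z)=\omega u(z)$ for unit scalars $\omega$.

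\emph{Dependence on the signs.} Let $u=u(z)$, $u'=u(z')$, and $d=z-z'$. Apply (\ref{eq:VI}) at $z$ with $\pi=u'+d$, and at $z'$ with $\pi=u-d$. The sum of the two inequalities is
\[
\ip{u-u'}{\tilde Q(u-u')}\le\re\ip{u-u'}{\tilde Qd}.
\]
The condition number of $\tilde Q$ is at most $\ell^2$, so $\|u-u'\|\le\ell\|z-z'\|$. Comparison with $z\in\cC(z)$ similarly gives $\|u\|\le\ell\sqrt K$.

We use the following fact. If a real function $F(z)$ is $\kappa$-Lipschitz in the Euclidean norm, then
\begin{equation}\label{eq:hamming}
P\big(|F-\mathrm{med}\,F|>2\kappa\sqrt\ell\,K^{1/4}\big)\le Ce^{-c\ell^2}.
\end{equation}
Indeed, by the bounded differences inequality, $z$ lies within Hamming distance $\ell\sqrt K$ of any given set of probability at least $1/2$, except with probability $Ce^{-c\ell^2}$. Changing that many signs moves $z$ by at most $2\sqrt\ell\,K^{1/4}$.

\emph{Proof of (\ref{eq:reg}).} By (\ref{eq:VI}), the vector $q(z)=\tilde Qu(z)$ vanishes wherever $|u_j|<1$. It therefore has at most $\|u\|^2\le\ell^2K$ nonzero entries, and
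\[
\|A(q(z)-q(z'))\|_\infty\le\mu\sqrt{2\ell^2K}\,\|q(z)-q(z')\|\le\ell^C\sqrt{K/N}\,\|z-z'\| .
\]
The real and imaginary parts of the entries of $Aq$ are odd functions of $z$, so zero is a median of each. By (\ref{eq:hamming}), $\|Aq\|_\infty^2\le\ell^CK^{3/2}/N$ w.h.p. Since $\tilde Q$ commutes with $P_i$,
\[
\|P_iu\|\le\ell\|P_iq\|\le\ell\sqrt g\,\|Aq\|_\infty .
\]
This proves the first bound.

For the second bound, let $W=N\sum_i(\re[\omega(P_iu)_j])^2$. This is a real quadratic form in $u$ of norm at most $L$. As a function of $z$, it is bounded by $\ell^CK$ and is $\ell^C\sqrt K$-Lipschitz. Its mean is $v_j/\beta$, because the law of $u$ is invariant under multiplication by unit scalars. Apply (\ref{eq:hamming}) and a union bound over $j$. In the complex case $W$ is a quadratic form in $\omega\in\mathbb R^2$, so it suffices to treat $\omega\in\{1,\iu,e^{\pi\iu/4}\}$.

\emph{Proof of (\ref{eq:reg2}).} By (\ref{eq:reg}), $V_j(u)=v_j+O(\ell^CK^{3/4})$. Averaging over $j$ gives $\|u\|^2\lesssim M'/\ell$. Let
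\[
J=\{j:s_j\ge\beta/(4\ell)\}.
\]
The function $\psi'(s)=(1+\beta/(2s))e^{-\beta/(2s)}$ is increasing, and $\sum_j\psi'(s_j)\ge\sum_j\psi(s_j)/s_j\ge K$. Also $\bar v/(\ell M')\lesssim\ell^{-2}$. Hence
\begin{equation}\label{eq:J}
\sum_{j\notin J}w_j\le\frac1N;\qquad w_j\le\frac{1+2\ell}Ke^{-\beta/(2s_j)}\ \text{ and }\ v_j=(1-o(1))M's_j\quad\text{for }j\in J .
\end{equation}
It follows that $\ip u{Qu}\ge\sum_{j\in J}w_jV_j(u)\gtrsim M'/\ell$, which proves the lemma.

\section{Proof of Lemma~\ref{lem:h}}\label{app:h}

We apply a smooth threshold to $S$ and analyze the result by leaving out one group at a time. Leave-one-out expansions are familiar from high-dimensional regression; see, for example,~\cite{EK}.

\emph{Construction.} Choose $a>1$ with $a^2(1-\eta)=1-\eta/2$. Set $a_1=(1+a)/2$ and $\lambda=\ell^2$, and define
\[
\chi(t)=\frac1{1+e^{-\lambda(t-a)}}+\frac1{1+e^{\lambda(t+a)}},\qquad\varphi(t)=\int_0^t\chi .
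\]
The function $\chi$ is even and increasing on $[0,\infty)$. It satisfies $0<\chi\le2$, $\chi(a)\ge1/2$, $|\chi'|\le\lambda\chi$, and $|\chi''|\le\lambda^2\chi$. In particular $|\varphi(t)|\le|t|\chi(t)$, and a $\negl$ change of the argument changes $\chi$ by a factor of at most two.

Identify $\F^N$ with $\mathbb R^{\beta N}$, and index the real coordinates by $\nu$. If $\nu$ belongs to an entry $j\in J$, set $\alpha_\nu=w_j/\E\chi(S_\nu)$. Otherwise set $\alpha_\nu=0$. Define
\[
f(x)_\nu=\alpha_\nu\varphi(x_\nu),\qquad h=f(S),\qquad Y=\sum_\nu\alpha_\nu\chi(S_\nu).
\]
Note that $\E Y\le2$.

We use Kolmogorov's lower exponential bound~\cite[Lemma 8.1]{LT}. If $X$ is a sum of independent centered variables bounded by $d$, with total variance $b^2$, and if $t/b\to\infty$ and $td/b^2\to0$, then
\[
P(X>t)\ge\exp\big(-(1+o(1))t^2/(2b^2)\big).
\]
For $j\in J$, (\ref{eq:var}) and (\ref{eq:J}) give $\var S_\nu=(1+o(1))s_j/(\beta(1-\eta))$, which lies between $c/\ell$ and $CL/\ell$. By (\ref{eq:x}) the bound applies with $t=a$, and yields
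\[
\E\chi(S_\nu)\ge\tfrac12\exp\big(-(1-\eta/4)\beta/(2s_j)\big).
\]
Together with (\ref{eq:J}), this shows that
\begin{equation}\label{eq:alpha}
\max_\nu\alpha_\nu\le C\ell e^{-c\ell/L}/K=\negl/K .
\end{equation}

For all $t$ we have $a_1|\varphi(t)|\le t\varphi(t)+N^{-2}$, because $\chi\le2e^{-\lambda(a-a_1)}$ on $[-a_1,a_1]$. Summing over the coordinates gives (\ref{eq:cost}). Bernstein's inequality gives $\E[S_\nu^2;\,|S_\nu|>\ell]\le N^{-2}$. Hence
\begin{equation}\label{eq:hnorm}
\E\|h\|^2\le2\max_\nu\alpha_\nu\sum_\nu\alpha_\nu\E[S_\nu^2\chi(S_\nu)]\lesssim\ell^2\max_\nu\alpha_\nu=\negl/K .
\end{equation}

\emph{A law of large numbers.} The vector $S^{(i)}=S-\delta_ix_i$ is independent of $\delta_i$ and equals $S$ when $\delta_i=0$. Therefore
\begin{equation}\label{eq:loo}
\E F(S^{(i)})\le2\,\E F(S)\qquad\text{for every }F\ge0 .
\end{equation}
Let $H(x)=\sum_\nu c_\nu\alpha_\nu\chi(x_\nu)$ with deterministic $c_\nu\in[-1,1]$. We claim that, uniformly in these coefficients,
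\begin{equation}\label{eq:lln}
\var H(S)=\negl,\qquad\E Y^2\lesssim1 .
\end{equation}
The Efron--Stein inequality and (\ref{eq:loo}) give
\[
\var H(S)\le2p\sum_i\E\big(H(S+x_i)-H(S)\big)^2 .
\]
By Taylor's formula, the $i$th difference equals $\re\ip{\nabla H(S)}{x_i}$ up to an error of at most $\lambda^2\|x_i\|_\infty^2Y$. By (\ref{eq:alpha}), $\|\nabla H(S)\|^2\le\lambda^2Y/K$. Since the $x_i$ are orthogonal, (\ref{eq:x}) gives
\[
p\sum_i|\ip{\nabla H(S)}{x_i}|^2\le\ell^CK^{-1/2}Y,\qquad p\sum_i\lambda^4\|x_i\|_\infty^4Y^2\le\ell^CK^{-1/2}Y^2 .
\]
Thus $\var H(S)\le\negl\cdot(1+\E Y^2)$. Taking all $c_\nu=1$ shows that $\E Y^2\lesssim1$, and (\ref{eq:lln}) follows.

\emph{The measurements of $h$.} We have $P_iQu/M=P_i\,\mathrm{diag}(w)x_i$. Conditioning on $\delta_i=1$ and using (\ref{eq:loo}), we obtain
\begin{equation}\label{eq:xi}
\E\|\xi\|^2\le2p\sum_i\E\big\|P_i\big(f(S+x_i)-\mathrm{diag}(w)x_i\big)\big\|^2 .
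\end{equation}
By Taylor's formula and the choice of $\alpha_\nu$,
\[
f(S+x_i)-\mathrm{diag}(w)x_i=h+y_i+r_i,\qquad (y_i)_\nu=\alpha_\nu\big(\chi(S_\nu)-\E\chi(S_\nu)\big)(x_i)_\nu .
\]
The vector $r_i$ contains the remainder and the weights outside $J$, so
\[
\|r_i\|_1\lesssim\lambda\|x_i\|_\infty^2Y+\|x_i\|_\infty/N .
\]

We bound the three contributions to (\ref{eq:xi}). First, $p\sum_i\E\|P_ih\|^2=p\,\E\|h\|^2=\negl/N$ by (\ref{eq:hnorm}). Second, the real and imaginary parts of each entry of $A_{G_i}y_i$ have the form $\mu\|x_i\|_\infty(H(S)-\E H(S))$. By (\ref{eq:lln}),
\[
\E\|P_iy_i\|^2\le\|x_i\|_\infty^2\cdot\negl/N .
\]
Third, (\ref{eq:basic}), (\ref{eq:x}), and (\ref{eq:lln}) give the same bound for $\E\|P_ir_i\|^2$. Since $p\sum_i\|x_i\|_\infty^2=o(1)$, we conclude that $\E\|\xi\|^2=\negl/N$.

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

We spend most of the measurements on the candidate obtained from $u$, and correct it by the golfing scheme of Gross~\cite{Gross,CP}. We may couple $\Omega$ so that it contains independent grouped samples $\Omega_0,\dots,\Omega_n$. Here $\Omega_0$ has rate $p_0=(1-\eta/4)p$, and the others have rate $p_1=\eta p/(4n)$. For large $N$ we have $Np_0\ge(1+\eta/3)M'$.

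\emph{The first sample.} Define $S$ by (\ref{eq:S}) for the sample $\Omega_0$, and let $\pi^0=u+S$. Put $\hat s_j=\max\{s_j,\beta/(4\ell)\}$. By (\ref{eq:var}),
\[
\var\re[\omega S_j]\le\frac{\hat s_j}{\beta(1+\eta/4)} .
\]
Fix $a\in(0,1)$ with $a^4(1+\eta/4)>1$. Fix also a finite set of unit scalars $\omega$ such that $\max_\omega\re[\omega y]\ge a|y|$ for all $y\in\F$. Bernstein's inequality and (\ref{eq:x}) give
\[
P(|S_j|>a)\le Ce^{-(1+c)\beta/(2\hat s_j)}\le\negl\cdot\big(4\ell\,\psi(s_j)+N^{-2}\big).
\]
Since $\sum_j\psi(s_j)=K$, w.h.p.\ at most $K\cdot\negl$ entries of $S$ exceed $a$ in modulus. Bernstein's inequality also gives $\|S\|_\infty\le\ell$ w.h.p.

Let
\[
B_0=\{j:|u_j|>(1-a)/2\}\supseteq T,\qquad B=B_0\cup\{j:|S_j|>a\}.
\]
By (\ref{eq:reg2}) and (\ref{eq:V}), we have $|B_0|\lesssim M/\ell$ and $\E\|S_{B_0}\|^2\lesssim LM/\ell^2\le M\ell^{-1.9}$. Hence, w.h.p.,
\[
|B|\lesssim M/\ell,\qquad\|S_B\|+\|u\|/\ell\le\sqrt M\,\ell^{-0.9}.
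\]
Define $r^0$, supported on $B$, so that $\pi^0+r^0$ equals $z$ on $T$ and $(1-1/\ell)u$ on $B\setminus T$. Then $\|r^0\|\le\sqrt M\ell^{-0.9}$. Outside $B$ we have $|\pi^0_j|\le(1+a)/2$.

\emph{The corrections.} For $s=1,\dots,n$, set
\[
\pi^s=\pi^{s-1}+P_{\Omega_s}r^{s-1}/p_1,\qquad D^s=(P_{\Omega_s}/p_1-I)r^{s-1},\qquad r^s=-D^s_B .
\]
At step $s$, the sum $\pi^s+r^s$ is unchanged on $B$ and changes by $D^s$ outside $B$. Conditionally on the previous samples, (\ref{eq:V}) gives
\[
\E\|r^s\|^2\le\frac{L|B|}{Np_1}\|r^{s-1}\|^2\lesssim\ell^{-0.7}\|r^{s-1}\|^2 .
\]
By Markov's inequality and a union bound over the $n$ steps, w.h.p.\ $\|r^s\|\le\|r^{s-1}\|/e$ for every $s$.

Each entry of $D^s$ is conditionally a sum of independent centered terms. Its variance is at most $L\|r^{s-1}\|^2/(Np_1)$. By (\ref{eq:basic}), the terms are bounded by $L\sqrt{|B|}\,\|r^{s-1}\|/(Np_1)$. Bernstein's inequality shows that, except with probability $1/N$,
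\[
\|D^s\|_\infty\lesssim\Big(\sqrt{\frac{\ell Ln}M}+\frac{\ell Ln\sqrt{|B|}}M\Big)\|r^{s-1}\|\lesssim\frac{\ell^{0.8}}{\sqrt M}\|r^{s-1}\| .
\]
Thus $\sum_s\|D^s\|_\infty\lesssim\ell^{-0.1}$ w.h.p., and the entries of $\pi^n+r^n$ outside $B$ have modulus at most $(1+a)/2+o(1)$. Finally, $\ell\|r^n\|\le\ell^2e^{-n}\sqrt K\le\sqrt k$. The vectors $\pi=\pi^n$ and $r=r^n$ have the required properties.

\section{Proof of Lemma~\ref{lem:rip}}\label{app:rip}

The lemma is related to the weak restricted isometry property of Cand\`es and Plan~\cite{CP}. We need a version with no large constant in the sample size. We use Maurey's empirical method, as in~\cite{RV}, and a decomposition by magnitude in the spirit of~\cite{HR}.

\emph{Decomposition.} Let $R=e^{n/10}$, so that $k=KR^{-10}$, and let $\tau_s=R^{-s}\sqrt{Lk/N}$. Let $d$ be the least positive integer with $\tau_d\le N^{-1/2}$. Then $d\lesssim\ell/n$.

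For $x$ as in the lemma, $y=Ax$ satisfies $\|y\|_\infty\le\tau_0$. It lies in the convex hull of the vectors $\sqrt{2k}\,\omega Ae_j$ with $\omega\in\{\pm1,\pm\iu\}\cap\F$. By Hoeffding's inequality, some average $y^s$ of $\lceil C\ell R^{2s+2}\rceil$ of these vectors satisfies $\|y-y^s\|_\infty\le\tau_{s+1}$.

Assign row $l$ to the least level $s\in\{1,\dots,d-1\}$ with $|y^s_l|\ge\tau_s$, or to level $d$ if there is none. Let $b^s$ be the restriction of $y^s$ to the rows of level $s$, and let $\tilde y=\sum_sb^s$. Then
\begin{equation}\label{eq:levels}
\|b^s\|_\infty\le2\tau_{s-1},\qquad|y_l-\tilde y_l|\le(|\tilde y_l|+N^{-1/2})/R .
\end{equation}
In particular $\sum_s\|b^s\|^2=\|\tilde y\|^2\le4$. The vector $b^s$ is determined by $y^1,\dots,y^s$. It therefore ranges over a deterministic set $\mathcal B_s$ with $\log|\mathcal B_s|\lesssim\ell^2R^{2s+2}$. Every $b\in\mathcal B_s$ satisfies $\|b\|\le2$ and
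\begin{equation}\label{eq:mass}
\max_i\|b_{G_i}\|^2/p\le4gLkR^{2-2s}/M\le R^{-2s-8}.
\end{equation}

\emph{Estimates on each level.} By Bernstein's inequality and (\ref{eq:mass}),
\begin{equation}\label{eq:scalar}
\big|\,\|b_\Omega\|^2/p-\|b\|^2\big|\le1/R
\end{equation}
except with probability $2\exp(-cR^{2s+6})$. Thus w.h.p.\ (\ref{eq:scalar}) holds for all $s$ and all $b\in\mathcal B_s$. Since $M/\Lambda\gtrsim\ell/L$, the matrix Chernoff inequality~\cite{Tropp} gives $\|A_{\Omega T}\|^2\le\ell p$ w.h.p. Also $|\Omega|\le2M$ w.h.p.

Define
\[
Z(b)=\sum_i(\delta_i/p-1)A_{G_iT}^Hb_{G_i},\qquad\text{so that}\quad\E\|Z(b)\|^2\le(\Lambda/M)\|b\|^2 .
\]
Let $Z'$ be defined by an independent sample $\delta'$, and condition on $\mathcal I=\{i:\delta_i\ne\delta_i'\}$. The preceding bounds, applied to both samples, show that w.h.p.\ $\mathcal I$ satisfies
\[
\sum_{i\in\mathcal I}\|b_{G_i}\|^2/p\le2\|b\|^2+2/R\quad\text{for all }b\in\textstyle\bigcup_s\mathcal B_s,\qquad
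\Big\|\sum_{i\in\mathcal I}A_{G_iT}^HA_{G_iT}\Big\|\le2\ell p .
\]
Given such an $\mathcal I$, the norm $\|Z(b)-Z'(b)\|$ is a convex function of the independent signs $\delta_i-\delta_i'$, $i\in\mathcal I$. Its mean is at most $\sqrt{(\Lambda/M)(2\|b\|^2+2/R)}$. By (\ref{eq:mass}), its Lipschitz constant is at most $\sqrt{2\ell}\,R^{-s-4}$. By concentration for convex Lipschitz functions, it exceeds its mean by $1/R$ with probability at most $\exp(-cR^{2s+6}/\ell)$. A union bound gives, w.h.p.\ for all $b\in\bigcup_s\mathcal B_s$,
\[
\|Z(b)-Z'(b)\|\le2\sqrt{\Lambda/M}\,\|b\|+2R^{-1/2}.
\]
For any $b$ selected using $\delta$ alone, $\|Z'(b)\|\le2\sqrt{\Lambda/M}\,\|b\|$ with conditional probability at least $3/4$. Consequently, w.h.p.\ for all $b\in\bigcup_s\mathcal B_s$,
\begin{equation}\label{eq:vector}
\|Z(b)\|\le4\sqrt{\Lambda/M}\,\|b\|+2R^{-1/2}.
\end{equation}

\emph{Summation.} The $b^s$ have disjoint supports, so (\ref{eq:scalar}) gives $\|\tilde y_\Omega\|^2/p=\|\tilde y\|^2+O(d/R)$. By (\ref{eq:vector}) and the Cauchy--Schwarz inequality,
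\[
\|Z(\tilde y)\|\lesssim\sqrt{d\Lambda/M}+dR^{-1/2}\lesssim\sqrt{L/n}+dR^{-1/2}=o(1).
\]
By (\ref{eq:levels}), both $\|y-\tilde y\|$ and $\|(y-\tilde y)_\Omega\|/\sqrt p$ are $O(1/R)$. Hence $\|Z(y-\tilde y)\|\lesssim\sqrt\ell/R$. Since $\|y\|=\|x\|$, $\|y_\Omega\|=\|P_\Omega x\|$, and $Z(y)=(P_\Omega x/p-x)_T$, the lemma follows.

\section{Proof of Corollary~\ref{cor:main}}\label{app:cor}

We may assume $\eta<1$. By monotonicity, (\ref{eq:Lambda}), and (\ref{eq:range}), we may also assume $M\le K\ell^2$. It remains to bound the least eigenvalue of $\Gamma=A_{\Omega T}^HA_{\Omega T}/p$.

The matrix Chernoff inequality~\cite{Tropp} gives, for $\sigma\in(0,1)$,
\[
P(\lambda_{\min}(\Gamma)\le\sigma)\le K\exp\big(-(1-\sigma+\sigma\log\sigma)M/\Lambda\big).
\]
In case (i), this tends to zero for a sufficiently small fixed $\sigma$. In case (ii),
\[
\Lambda\log K\le LK\log K\le K\log(N/K)\le(1+o(1))M_* ,
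\]
so (i) applies with $\eta/2$ in place of $\eta$.

For (iii) we use Bourgain's theorem~\cite{Bourgain} in its random form. Let $q>2$, take $N'$ orthogonal functions bounded by one on a probability space, and keep each independently with probability $(N')^{2/q-1}$. Then the best constant in the inequality $\|\sum_ja_j\phi_j\|_{L^q}\le C\|a\|$ for the retained functions has expectation at most $C(q)$.

Apply this with $q=2/(1-\theta/2)$ to the prescribed columns of $A/\mu$. W.h.p.\ at least $K$ columns are retained, so $T$ can be coupled to be a subset of them. Thus, for any fixed $\epsilon>0$, with probability at least $1-\epsilon-o(1)$ over $T$,
\[
\frac1N\sum_l|\sqrt N(Ah)_l|^q\le C\qquad\text{for all unit vectors $h$ supported on }T,
\]
where $C$ depends on $\epsilon$. Fix such a $T$.

We finish with the small-ball argument of~\cite{KM}. Let $\Phi(y)=\min\{|\re y|,1\}+\min\{|\im y|,1\}$. The Paley--Zygmund inequality gives $N^{-1}\sum_l\Phi(\sqrt N(Ah)_l)\ge c$. Apply symmetrization and contraction~\cite{LT} separately to each of the $g$ positions within a group. This yields
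\[
\E\sup_h\Big|\frac1M\sum_{l\in\Omega}\Phi(\sqrt N(Ah)_l)-\frac1N\sum_l\Phi(\sqrt N(Ah)_l)\Big|\lesssim g\sqrt{K/M}=o(1).
\]
Since $\Phi(y)\le\sqrt2|y|$ and $|\Omega|\le2M$ w.h.p., the Cauchy--Schwarz inequality gives $\lambda_{\min}(\Gamma)\ge\sigma(\epsilon)>0$ w.h.p. By Theorem~\ref{thm:main}(b), recovery succeeds with probability at least $1-\epsilon-o(1)$. As $\epsilon$ is arbitrary, the corollary follows.

\end{document}
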